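# A Three-Halves Law for the Generalization of Nonsmooth Decentralized Minibatch SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

On nonsmooth convex losses, $T$ subgradient steps of size $\eta$ can overfit by $\eta\sqrt T$, however large the sample is. We determine how much of this term survives in Decentralized Minibatch SGD (DM-SGD) with $m$ workers holding $n$ samples each. Let $\varphi$ be the fraction of the network that a worker hears from during training. The term becomes $\varphi\,\eta\sqrt T$ for stability, and also for the generalization error when workers may have different distributions. With identically distributed data, it drops to $(\varphi^{3/2}+\sqrt{\varphi/(mn)})\,\eta\sqrt T$, below what on-average argument stability can certify. We prove upper and lower bounds on every graph, which match up to constant factors in the error and in the communication radius. The spectral gap and the mixing weights play no role.

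## Introduction

In DM-SGD, each worker takes minibatch steps on its own data and averages its model with those of its neighbors (Lian et al. 2017). For smooth convex losses, the generalization error is $O(\eta T/(mn))$ on every graph (Richards and Rebeschini 2020; Le Bars et al. 2024; Wang and Chen 2024).

Without smoothness, a second term of order $\eta\sqrt T$ appears. For centralized methods it is unavoidable, both in stability (Bassily et al. 2020) and in generalization (Amir, Koren, and Livni 2021). Wang and Chen (2024, Proposition 1) state that DM-SGD divides this term by $m$. That cannot hold on every network, since DM-SGD with exact averaging is a centralized method. It does hold for the averaged model when workers never communicate. This suggests the following questions.

**Questions**

*By how much does a given network reduce the nonsmooth term? Is the answer the same for stability and for generalization?*

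### Contributions

- **Stability on every graph.** The reduction is governed by the mean volume of the balls that information crosses during training. We also determine the dependence on the batch size.
- **Generalization beyond stability.** For identically distributed data, the changes caused by replacing different samples can be averaged before taking a norm. The resulting cancellation turns $\varphi$ into $\varphi^{3/2}$. It also gives a sharp bound for the average of $m$ arbitrary bounded learners.
- **Lower bounds on every graph.** Each term is necessary. With heterogeneous data the cancellation disappears, and the generalization error reaches the stability bound.

## Related Work

### Decentralized and Distributed Learning

Sun, Li, and Wang (2021) bound the stability of decentralized SGD through the consensus error. For nonsmooth losses, Richards and Rebeschini (2020) assume a Rademacher complexity bound, and Zhu et al. (2022) assume Gaussian weight differences. The closest results are those of Zeng and Lei (2025) and, for Markov sampling, Wang et al. (2026). Both use on-average stability together with a consensus error. Our bounds have no consensus term, and our generalization bound can be polynomially smaller than the true worst-case stability.

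For one-shot averaging, Barnes, Dytso, and Poor (2022) obtain information-theoretic bounds with a factor $1/m$. Chor, Sefidgaran, and Zaidi (2023) study how the number of communication rounds affects generalization in federated learning.

### Stability and Generalization

We use the stability framework of Bousquet and Elisseeff (2002) and Hardt, Recht, and Singer (2016), in the on-average form of Lei and Ying (2020).

Our lower bounds borrow three devices from the centralized theory:

- penalizing directions that the sample leaves free (Shalev-Shwartz et al. 2010; Feldman 2016);
- moving along fresh coordinates at each step (Bassily et al. 2020; Amir, Koren, and Livni 2021);
- storing the sample in the iterate (Schliserman, Sherman, and Koren 2025; Livni 2024; Vansover-Hager, Koren, and Livni 2025).

The new difficulty is to coordinate anonymous workers on an arbitrary graph, when each sees only part of the sample.

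## Preliminaries

### Distributed Learning

Worker $k\in[m]$ holds $n$ samples from a distribution $\mathcal D_k$. All $N=mn\ge2$ samples are independent, and we list them as $S=(Z_1,\dots,Z_N)$. The data are *homogeneous* if all $\mathcal D_k$ are equal, as in Wang and Chen (2024). Put

$$R(w)=\frac1m\sum_k\mathbb E_{z\sim\mathcal D_k}\ell(w;z),\qquad R_S(w)=\frac1N\sum_i\ell(w;Z_i).$$

The generalization error of an algorithm $\mathcal A$ is

$$\epsilon_{\rm gen}=\mathbb E\,[R(\mathcal A(S))-R_S(\mathcal A(S))].$$

This signed quantity is the one that enters the excess risk.

**Assumption 1.** *For every $z$, the function $\ell(\cdot;z):\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz.*

**Definition 1.** *(Mixing matrix and ball moments) A mixing matrix $W$ is symmetric and doubly stochastic, with positive diagonal. Its positive off-diagonal entries define a graph, which may be disconnected. Let $B_j(r)$ be the set of workers within graph distance $r$ of $j$, and put*

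$$V_j(r)=|B_j(r)|,\qquad \varphi_j(r)=\frac{V_j(r)}m,\qquad M_p(r)=\frac1m\sum_j\varphi_j(r)^p .$$

### Decentralized Minibatch SGD

All workers start at the same fixed point. At step $t$, worker $k$ draws $b\le n$ of its samples uniformly, with or without replacement. Draws are independent across workers and steps. Let $f_k^t$ be the average loss on this minibatch. Let $g_k^t\in\partial f_k^t(w_k^t)$ be the average of the sample subgradients, each chosen by a fixed measurable function of $(w,z)$. The update and output are

$$w_j^{t+1}=\sum_k (W_t)_{jk}\,(w_k^t-\eta_tg_k^t),\qquad \mathcal A(S)=\frac1m\sum_jw_j^{T+1}.\tag{1}$$

We allow $K$ rounds of $H$ steps each, so $T=KH$. Here $W_t=W$ when $H$ divides $t$, and $W_t=I$ otherwise. The usual DM-SGD has $H=1$ and $K=T$. We write

$$\tau=\sum_t\eta_t,\qquad \rho=L\Big(\sum_t\eta_t^2\Big)^{1/2},\qquad \alpha=\min\{1,bT/n\}.$$

### Algorithmic Stability

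Let $S^{i\leftarrow z}$ be $S$ with $Z_i$ replaced by $z$. Runs that we compare use the same minibatch indices.

**Definition 2.** *(On-average stability and mean displacement) For an independent copy $(\tilde Z_i)$ of $S$, put*

$$\epsilon_{\rm stab}=\frac1N\sum_i\mathbb E\,\|\mathcal A(S^{i\leftarrow\tilde Z_i})-\mathcal A(S)\|.$$

*For homogeneous data and a single fresh sample $Z$, put*

$$\Delta\mathcal A=\frac1N\sum_i\big(\mathcal A(S^{i\leftarrow Z})-\mathcal A(S)\big).$$

**Lemma 1.** *Under Assumption 1, $|\epsilon_{\rm gen}|\le L\epsilon_{\rm stab}$. For homogeneous data, also*

$$\epsilon_{\rm gen}\le L\,\mathbb E\|\Delta\mathcal A\|.$$

**Remark 1.** The first bound is standard (Lei and Ying 2020). The second puts the norm outside the average, so that displacements can cancel. Its proof uses the same Jensen step as the easy half of barycentric transport duality (Gozlan et al. 2017).

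## Main Results

Assumption 1 is in force throughout. The proofs are in Supplementary Material A–C.

### Upper Bounds

**Theorem 1.** *(Stability) For every mixing matrix, all step sizes and all local distributions,*

$$\epsilon_{\rm stab}\le\frac{2L\tau}N+2\alpha\rho\,M_1(K).$$

**Theorem 2.** *(Generalization) For every mixing matrix, all step sizes and homogeneous data,*

$$\epsilon_{\rm gen}\le\frac{2L^2\tau}N+L\rho\left(2\alpha\sqrt{M_3(2K)}+\sqrt{\frac\alpha N}\,M_{1/2}(K)\right).$$

**Remark 2.** Both theorems also hold for the other common update order, $w_j^{t+1}=\sum_k(W_t)_{jk}w_k^t-\eta_tg_j^t$, with $\rho$ replaced by $\rho/\sqrt{\min_jW_{jj}}$.

Theorem 2 rests on a statement that does not involve gradients.

**Proposition 1.** *(Averages of arbitrary learners) Let the data be homogeneous and let $\rho>0$ be arbitrary. For $j\in[m]$, suppose that $\|y_j(S)\|\le\rho$ and that $y_j$ depends only on the samples indexed by a fixed set $D_j\subseteq[N]$. Put $p_j=|D_j|/N$ and $q_j=|\{j':D_j\cap D_{j'}\ne\emptyset\}|/m$. Then $\bar y=\frac1m\sum_jy_j$ satisfies*

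$$\mathbb E\|\Delta\bar y\|\le2\rho\Big(\frac1m\sum_jp_j^2q_j\Big)^{1/2}+\frac{\rho}{m\sqrt N}\sum_j\sqrt{p_j}.$$

*In particular, if each $y_j$ uses only the data of worker $j$, then $\bar y$ has*

$$\epsilon_{\rm gen}\le L\rho\left(\frac2{m^{3/2}}+\frac1{m\sqrt n}\right),$$

*and both terms are necessary up to constants.*

**Remark 3.** No assumption is made on the stability or information content of the individual learners. The term involving $\sqrt{p_j/N}$ parallels the stability of bagging (Soloff, Barber, and Willett 2024).

### Lower Bounds

Fix $W,n,b,K,H,L$, a sampling scheme and a constant step size $\eta$. Let $\mathrm{Stab}$ and $\mathrm{Gen}_{\rm het}$ be the suprema of $\epsilon_{\rm stab}$ and $\epsilon_{\rm gen}$ over all dimensions, losses, subgradient choices and local distributions. Let $\mathrm{Gen}_{\rm hom}$ be the supremum of $\epsilon_{\rm gen}$ over homogeneous problems.

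**Theorem 3.** *(Lower bounds) There is an absolute constant $c>0$ with the following property. Let $W$ be any mixing matrix, $K\ge5$ and $r=\lfloor K/5\rfloor$. Then, already for homogeneous data,*

$$\mathrm{Stab}\ge c\,\eta L\Big(\frac TN+\alpha\sqrt T\,M_1(r)\Big).$$

*If also $bT\ge20\,n\log N$, then*

$$\mathrm{Gen}_{\rm het}\ge c\,\eta L^2\Big(\frac TN+\sqrt T\,M_1(r)\Big),$$

$$\mathrm{Gen}_{\rm hom}\ge c\,\eta L^2\Big(\frac TN+\sqrt{T\,M_3(r)}+\sqrt{\frac TN}\,M_{1/2}(r)\Big).$$

*These bounds hold for every choice of subgradients.*

Combining the three theorems gives exact orders whenever ball volumes grow regularly.

**Corollary 1.** *(Three-halves law) Let $K\ge5$ and $bT\ge20\,n\log N$. Suppose that $\varphi/\kappa\le\varphi_j(\lfloor K/5\rfloor)$ and $\varphi_j(2K)\le\kappa\varphi$ for all $j$. Then, with constants depending only on $\kappa$,*

$$L\cdot\mathrm{Stab}\asymp\mathrm{Gen}_{\rm het}\asymp\eta L^2\Big(\frac TN+\varphi\sqrt T\Big),$$

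$$\mathrm{Gen}_{\rm hom}\asymp\eta L^2\Big(\frac TN+\big(\varphi^{3/2}+\sqrt{\varphi/N}\big)\sqrt T\Big).$$

| Network | Stability; heterogeneous generalization | Homogeneous generalization |
|---|---|---|
| No edges | $1/m$ | $m^{-3/2}+1/(m\sqrt n)$ |
| Ring, $K\le m$ | $K/m$ | $(K/m)^{3/2}+\sqrt K/(m\sqrt n)$ |
| Square torus, $K^2\le m$ | $K^2/m$ | $K^3/m^{3/2}+K/(m\sqrt n)$ |
| Diameter at most $K/5$ | $1$ | $1$ |

Table 1: The sharp factor multiplying $\eta\sqrt T$ in Corollary 1, with $L=1$.

**Remark 4.** When all entries of $W$ equal $1/m$, every final local model equals the output. Theorem 3 therefore shows that the factor $1/m$ in the nonsmooth part of Wang and Chen (2024, Proposition 1) fails in general.

Corollary 1 identifies when their rate is correct. Suppose $T\le n^2$. For stability, it holds exactly when each worker hears from $O(1)$ workers. For homogeneous generalization, it holds exactly when each worker hears from $O(\min\{m^{1/3},n\})$ workers.

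**Remark 5.** On graphs with exponential volume growth, the radii $\lfloor K/5\rfloor$ and $2K$ can give different orders while $K$ is below five times the diameter. In that range our bounds match only after rescaling the radius by a constant. The generalization lower bounds require logarithmically many passes over the data, and we make no attempt to keep the dimension small.

## Conclusion

The worst-case nonsmooth behavior of DM-SGD is governed by how far information travels. The first moment of the ball volumes controls stability and heterogeneous generalization. The moments of orders $3$ and $1/2$ control homogeneous generalization. Once the number of rounds reaches five times the diameter, decentralization no longer reduces the nonsmooth term. The sharp generalization error for a bounded number of passes, and its dependence on the dimension, remain open.

## References

Amir, I.; Koren, T.; and Livni, R. 2021. SGD generalizes better than GD (and regularization doesn't help). In *COLT*.

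Barnes, L. P.; Dytso, A.; and Poor, H. V. 2022. Improved information-theoretic generalization bounds for distributed, federated, and iterative learning. *Entropy*, 24.

Bassily, R.; Feldman, V.; Guzmán, C.; and Talwar, K. 2020. Stability of stochastic gradient descent on nonsmooth convex losses. In *NeurIPS*.

Bousquet, O.; and Elisseeff, A. 2002. Stability and generalization. *JMLR*, 2.

Chor, R.; Sefidgaran, M.; and Zaidi, A. 2023. More communication does not result in smaller generalization error in federated learning. arXiv:2304.12216.

Feldman, V. 2016. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In *NeurIPS*.

Gozlan, N.; Roberto, C.; Samson, P.-M.; and Tetali, P. 2017. Kantorovich duality for general transport costs and applications. *Journal of Functional Analysis*, 273.

Hardt, M.; Recht, B.; and Singer, Y. 2016. Train faster, generalize better: Stability of stochastic gradient descent. In *ICML*.

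Le Bars, B.; Bellet, A.; Tommasi, M.; Scaman, K.; and Neglia, G. 2024. Improved stability and generalization guarantees of the decentralized SGD algorithm. In *ICML*.

Lei, Y.; and Ying, Y. 2020. Fine-grained analysis of stability and generalization for stochastic gradient descent. In *ICML*.

Lian, X.; Zhang, C.; Zhang, H.; Hsieh, C.-J.; Zhang, W.; and Liu, J. 2017. Can decentralized algorithms outperform centralized algorithms? In *NeurIPS*.

Livni, R. 2024. The sample complexity of gradient descent in stochastic convex optimization. In *NeurIPS*.

Richards, D.; and Rebeschini, P. 2020. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. *JMLR*, 21.

Schliserman, M.; Sherman, U.; and Koren, T. 2025. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. In *ALT*.

Shalev-Shwartz, S.; Shamir, O.; Srebro, N.; and Sridharan, K. 2010. Learnability, stability and uniform convergence. *JMLR*, 11.

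Soloff, J. A.; Barber, R. F.; and Willett, R. 2024. Bagging provides assumption-free stability. *JMLR*, 25.

Sun, T.; Li, D.; and Wang, B. 2021. Stability and generalization of decentralized stochastic gradient descent. In *AAAI*.

Vansover-Hager, S.; Koren, T.; and Livni, R. 2025. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. In *ICML*.

Wang, J.; and Chen, H. 2024. Towards stability and generalization bounds in decentralized minibatch stochastic gradient descent. In *AAAI*.

Wang, J.; Wen, Z.; Luo, P.; Li, D.; and Sun, T. 2026. Stability and generalization for decentralized Markov SGD. arXiv:2605.01701.

Zeng, S.; and Lei, Y. 2025. Stability and generalization analysis of decentralized SGD: Sharper bounds beyond Lipschitzness and smoothness. In *ICML*.

Zhu, T.; He, F.; Zhang, L.; Niu, Z.; Song, M.; and Tao, D. 2022. Topology-aware generalization of decentralized SGD. In *ICML*.

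## Supplementary Material

### A. Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** Exchanging $Z_i$ and $\tilde Z_i$ gives

$$\epsilon_{\rm gen}=\frac1N\sum_i\mathbb E\big[\ell(\mathcal A(S);\tilde Z_i)-\ell(\mathcal A(S^{i\leftarrow\tilde Z_i});\tilde Z_i)\big],$$

which proves the first bound. For homogeneous data, every $\tilde Z_i$ in this formula can be replaced by the same $Z$. By convexity,

$$\frac1N\sum_i\ell(\mathcal A(S^{i\leftarrow Z});Z)\ge\ell(\mathcal A(S)+\Delta\mathcal A;Z)\ge\ell(\mathcal A(S);Z)-L\|\Delta\mathcal A\|.\qquad\square$$

**Proof of Proposition 1.** Write $\Delta y_j=U_j+\mathbb E[\Delta y_j\mid Z]$. At most $|D_j|$ terms of $\Delta y_j$ are nonzero, so $\|\Delta y_j\|\le2\rho p_j$ and $\mathbb E\|U_j\|^2\le4\rho^2p_j^2$.

If $D_j\cap D_{j'}=\emptyset$, then $U_j$ and $U_{j'}$ are independent and centered given $Z$. For the other pairs, use $2\langle U_j,U_{j'}\rangle\le\|U_j\|^2+\|U_{j'}\|^2$. This gives

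$$\mathbb E\Big\|\frac1m\sum_jU_j\Big\|^2\le\frac1m\sum_jq_j\,\mathbb E\|U_j\|^2\le\frac{4\rho^2}m\sum_jp_j^2q_j.$$

Next put $h_{ji}(z)=\mathbb E[y_j\mid Z_i=z]-\mathbb Ey_j$, so that

$$\mathbb E[\Delta y_j\mid Z]=\frac1N\sum_{i\in D_j}h_{ji}(Z).$$

The vectors $h_{ji}(Z_i)$ are projections of $y_j$ onto mutually orthogonal subspaces of $L^2$. Bessel's inequality gives $\sum_i\mathbb E\|h_{ji}(Z)\|^2\le\rho^2$. By Cauchy–Schwarz,

$$\mathbb E\big\|\mathbb E[\Delta y_j\mid Z]\big\|\le\rho\sqrt{|D_j|}/N=\rho\sqrt{p_j/N}.$$

The triangle inequality proves the general bound. The special case has $p_j=q_j=1/m$.

For necessity, take the uniform distribution on a finite set whose size tends to infinity. All training and test samples are then distinct with probability tending to one. Let $S_j$ be the set of samples of worker $j$.

- Index coordinates by subsets, and let $y_j=\rho e_{S_j}$. Let $\ell(w;z)$ be $L$ times the norm of $w$ restricted to subsets that omit $z$. The error tends to $L\rho(\sqrt m-\sqrt{m-1})/m\ge L\rho/(2m^{3/2})$.
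- Let $y_j=\rho n^{-1/2}\sum_{z\in S_j}e_z$ and $\ell(w;z)=-Lw_z$. The error tends to $L\rho/(m\sqrt n)$. $\square$

### B. Proofs of Theorems 1 and 2

Condition on all minibatch indices. We split the output into a stable part and an average of bounded local parts.

Let $\operatorname{prox}_{\eta f}(v)$ minimize $f(u)+\|u-v\|^2/(2\eta)$. This map is nonexpansive in $v$. From the same initial point as (1), define

$$v_j^{t+1}=\sum_k(W_t)_{jk}\operatorname{prox}_{\eta_tf_k^t}(v_k^t).$$

Put $\bar v=\frac1m\sum_jv_j^{T+1}$ and $y_j=w_j^{T+1}-v_j^{T+1}$, so that $\mathcal A=\bar v+\bar y$.

**Step 1: $\|y_j\|\le\rho$.** Let $w'=w-\eta g$ with $g\in\partial f(w)$. Let $v'=\operatorname{prox}_{\eta f}(v)=v-\eta h$ with $h\in\partial f(v')$. Expanding the square gives

$$\|w'-v'\|^2=\|w-v\|^2-2\eta\langle w-v',g-h\rangle+\eta^2(\|g\|^2-\|h\|^2).$$

The inner product is nonnegative by convexity, so the squared distance grows by at most $\eta^2L^2$. Mixing does not increase $\max_j\|w_j-v_j\|^2$. Summing over $t$ proves the claim.

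**Step 2: $\bar v$ is stable.** Suppose that $f,f'$ are convex and $f-f'$ is $\delta$-Lipschitz. Let $p,p'$ be their proximal points at the same $v$. Adding the two strong convexity inequalities gives

$$\|p-p'\|^2/\eta\le(f-f')(p')-(f-f')(p)\le\delta\|p-p'\|,$$

so $\|p-p'\|\le\eta\delta$.

Let $\mu_{ti}$ be the number of times index $i$ is drawn at step $t$, so that $\sum_i\mu_{ti}=mb$. Replacing $Z_i$ changes one worker's minibatch loss by a $(2L\mu_{ti}/b)$-Lipschitz function. The sum over workers of the distances between the two proximal runs therefore grows by at most $2L\eta_t\mu_{ti}/b$. Mixing does not increase this sum. Hence, for any replacements $z_i$,

$$\frac1N\sum_i\|\bar v(S^{i\leftarrow z_i})-\bar v(S)\|\le\frac{2L}{Nmb}\sum_{t,i}\eta_t\mu_{ti}=\frac{2L\tau}N.\tag{2}$$

**Step 3: locality.** The vector $y_j$ depends only on the samples drawn at least once by workers in $B_j(K)$. Let $D_j$ index these samples. In the notation of Proposition 1,

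$$p_j\le\alpha\varphi_j(K),\qquad q_j\le\varphi_j(2K).$$

Replacing $Z_i$ changes $y_j$ by at most $2\rho\,\mathbf 1[i\in D_j]$. Averaging over $i,j$ and adding (2) proves Theorem 1.

For Theorem 2, use $\Delta\mathcal A=\Delta\bar v+\Delta\bar y$. Bound the first term by (2) and the second by Proposition 1, then apply Lemma 1. $\square$

**Proof of Remark 2.** Following Le Bars et al. (2024), put $a=(W_t)_{jj}$ and write the update as

$$w_j^{t+1}=\sum_{k\ne j}(W_t)_{jk}w_k^t+a\big(w_j^t-(\eta_t/a)g_j^t\big).$$

Define $v_j^{t+1}$ in the same way, with $\operatorname{prox}_{(\eta_t/a)f_j^t}(v_j^t)$ in the bracket. By convexity of the squared norm, the increment in Step 1 is at most $\eta_t^2L^2/a$. In Step 2 the factors $a$ and $1/a$ cancel. Step 3 is unchanged. $\square$

### C. Proof of Theorem 3

We construct $3$-Lipschitz losses for step size $1$ and initial point $0$. The rescaling $\ell(w)\mapsto(\eta L^2/9)\,\ell(3w/(\eta L))$ then gives the stated bounds.

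In the homogeneous examples, samples are uniform on a set $\mathcal Z$ of size $2N^3$. In the heterogeneous example, the $\mathcal D_k$ are uniform on disjoint sets of this size, whose union is $\mathcal Z$.

#### C.1 The term $T/N$

For $\ell(w;z)=-w_z$, the output is nonnegative, is supported on the sample, and has coordinate sum $T$. Thus

$$\epsilon_{\rm gen}\ge T/N-T/|\mathcal Z|\ge T/(2N).$$

By Lemma 1, all three suprema are at least $T/(2N)$. It therefore suffices to obtain each remaining term separately, up to an additive error $O(T/N)$.

#### C.2 Programming the iterates

Divide a finite set of $d$ coordinates into layers $1,\dots,T$. A *program* assigns a vector $P_t(\Omega,z)$ to each step $t$, each subset $\Omega$ of the earlier layers, and each sample $z$. This vector must be nonzero, nonnegative, supported on layer $t$, and of norm at most one.

The *ideal run* starts at $0$. At step $t$, worker $k$ adds the minibatch average of $P_t(\operatorname{supp}x_k^t,z)$ to its model $x_k^t$, and then the workers mix with $W_t$. Let $\bar x$ be the final average.

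Let $F(\cdot;z)\ge0$ be convex and $1$-Lipschitz, with $F(0;z)=0$. Call a realization of the data and minibatches *quiet* if the following holds: whenever worker $k$ draws $z$ at step $t$, we have $F(x;z)=0$ for all $x\ge0$ with the same support as $x_k^t$.

**Lemma 2.** *For all small $\varepsilon>0$ there are convex $3$-Lipschitz losses $\ell_\varepsilon$ with these properties.*

1. *On quiet realizations, DM-SGD queries only points of differentiability. As $\varepsilon\to0$, its output tends to $\bar x$, and its loss on each $z$ tends to $F(\bar x;z)$.*
2. *On every realization, the output satisfies $|R-R_S|\le18T$.*

*Proof.* There are finitely many realizations. Let $2\theta$ be the smallest positive entry of any ideal iterate. Let $t(\Omega)$ be one plus the last layer met by $\Omega$, with $t(\emptyset)=1$, and set $P_{T+1}=0$. For $\varepsilon<\min\{\theta/T,d^{-1/2}\}$, define

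$$\ell_\varepsilon(w;z)=\max_\Omega\Big\{-\langle P_{t(\Omega)}(\Omega,z),w\rangle+\varepsilon\sum_{i\in\Omega}(w_i-\theta)\Big\}+(F(w;z)-\varepsilon)_+ .$$

This loss is convex and $3$-Lipschitz, and it vanishes at $0$. The output has norm at most $3T$, which proves property 2.

On a quiet realization, we show by induction that $w_k^t$ and $x_k^t$ have the same support $\Omega_0$, and that $0\le x_k^t-w_k^t\le\varepsilon(t-1)$ coordinatewise.

Under this hypothesis, every nonzero entry of $w_k^t$ exceeds $\theta$. The sum inside the braces is therefore uniquely maximized at $\Omega_0$. The first term inside the braces is never positive. It vanishes at $\Omega_0$, because $t(\Omega_0)=t$ and layer $t$ is still empty. For each drawn $z$, the term $(F-\varepsilon)_+$ vanishes near $w_k^t$.

The gradient is thus $-P_t(\Omega_0,z)+\varepsilon\mathbf 1_{\Omega_0}$. The difference $x_k-w_k$ increases by $\varepsilon\mathbf 1_{\Omega_0}$ and is then mixed. It stays supported inside the ideal support, and its entries are at most $\varepsilon t<\theta$. This completes the induction.

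The output is therefore nonnegative and tends to $\bar x$. At the output, every affine piece is at most $O(\varepsilon)$, and any piece with $t(\Omega)=T+1$ is at least $-O(\varepsilon)$. This proves property 1. $\square$

Since $W$ has positive diagonal, supports spread by a simple rule. A coordinate written by worker $k$ in round $s$ has reached exactly the workers in $B_k(s'-s)$ during a later round $s'$. Below, programs are defined arbitrarily on supports that never occur.

#### C.3 Two inequalities for ball volumes

Put $\sigma_o(u)=\sum_{j\in B_o(u)}V_j(u)^{-1/2}$.

**Lemma 3.** *At every radius,*

$$\sum_oV_o^{5/2}\sigma_o\ge\sum_oV_o^3,\qquad \sum_oV_o\le\sum_o\sigma_o^2\le m^2.$$

*Proof.* For $x,y>0$ and $p\ge0$,

$$\frac{x^{p+1/2}}{\sqrt y}+\frac{y^{p+1/2}}{\sqrt x}-x^p-y^p=(\sqrt x-\sqrt y)\Big(\frac{x^p}{\sqrt y}-\frac{y^p}{\sqrt x}\Big)\ge0.$$

Take $x=V_o$ and $y=V_j$, and sum over the symmetric relation $j\in B_o$. This gives $\sum_oV_o^{p+1/2}\sigma_o\ge\sum_oV_o^{p+1}$.

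The case $p=2$ is the first claim. The case $p=0$ and Cauchy–Schwarz give $\sum_o\sigma_o^2\ge\sum_oV_o$. Finally, $\sigma$ is the sum of the $m$ unit vectors $V_j^{-1/2}\mathbf 1_{B_j}$, so $\|\sigma\|\le m$. $\square$

#### C.4 The main program

Put $s=K-2r\ge3r$, $t_1=sH$ and $U=T-t_1=2rH$. Note that $rH\ge T/10$. For $t>t_1$, define $u_t\in[2r]$ so that step $t$ lies in round $s+u_t$. At least $rH$ of these steps have $u_t\ge r$.

The program has three phases.

1. **Announce samples.** For $t<t_1$, output $e_{(t,z)}$. Let $\Sigma(\Omega)$ be the set of samples announced in $\Omega$.
2. **Create labels.** At step $t_1$, output $e_{(t_1,a)}$, where $a=(z,\Omega)$. Call the worker that does this the *owner* of $a$, and write $\Sigma(a)=\Sigma(\Omega)$.
3. **Repeat labels.** For $t>t_1$, output the unit vector with equal positive entries on $\{(t,a):(t_1,a)\in\Omega\}$.

Let $\mathcal E_1$ be the event that the $2N$ samples $Z_i,\tilde Z_i$ are distinct. It has probability at least $1-1/N$. Let $\mathcal E$ be the event that $\mathcal E_1$ holds and every training sample is drawn in the first $r$ rounds. If $bT\ge20\,n\log N$, then

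$$\Pr(\mathcal E^c)\le1/N+Ne^{-brH/n}\le2/N.\tag{3}$$

Let $b_k^t$ be the number of distinct indices in worker $k$'s minibatch at step $t$. Then $b_k^t\le b$ and $\mathbb Eb_k^t\ge n(1-e^{-b/n})\ge b/2$. The spreading rule gives three facts on $\mathcal E_1$.

**(a)** Worker $o$ owns $b_o^{t_1}$ labels. For each of them, $\Sigma(a)$ is a subset of the training set. It contains every sample drawn in the first $r$ rounds by a worker in $B_o(2r)$, because $s-r\ge2r$.

**(b)** At every query, coordinates carrying a label of $o$ occur only in models of workers in $B_o(2r)$.

**(c)** At step $t>t_1$, worker $j$ sees exactly the labels owned in $B_j(u_t)$. There are at most $bV_j(u_t)$ of them. Since mixing preserves averages, each label $a$ of $o$ satisfies

$$\bar x_{(t,a)}\ge\frac{\sigma_o(u_t)}{m\sqrt b}.\tag{4}$$

#### C.5 Stability and heterogeneous data

Let $J_k$ consist of the coordinates $(t,a)$ with $t>t_1$ whose label is owned in $B_k(u_t)$. The vector on $J_k$ with entries $(UbV_k(u_t))^{-1/2}$ has norm at most one. Pairing it with $\bar x$ and using (4), we obtain on $\mathcal E_1$

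$$\|\bar x|_{J_k}\|\ge Q_k:=\frac1{m\sqrt U}\sum_{t>t_1}\ \sum_{o\in B_k(u_t)}\frac{b_o^{t_1}}b\,\frac{\sigma_o(u_t)}{\sqrt{V_k(u_t)}}.$$

The average of these quantities over $k$ is

$$\bar Q=\frac1{m^2\sqrt U}\sum_{t>t_1}\sum_o\frac{b_o^{t_1}}b\,\sigma_o(u_t)^2.$$

Lemma 3 gives

$$\bar Q\le\sqrt T,\qquad \mathbb E\bar Q\ge\frac{rH}{2\sqrt U}M_1(r)\ge\frac{\sqrt T}9M_1(r).\tag{5}$$

**Stability.** Take homogeneous data and $F=0$, so every realization is quiet. Let index $i$ belong to worker $k$. It is drawn in the first $r$ rounds with probability at least $1-e^{-bT/(10n)}\ge\alpha/20$. This event, the event $\mathcal E_1$ and the variable $Q_k$ are independent.

When both events occur, (a) shows that every label in $J_k$ has $Z_i\in\Sigma(a)$. No such label occurs in the run on $S^{i\leftarrow\tilde Z_i}$. The two ideal outputs are therefore at distance at least $Q_k$. Lemma 2 and (5) give

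$$\mathrm{Stab}\ge\frac\alpha{40}\,\mathbb E\bar Q\ge\frac{\alpha\sqrt T}{360}M_1(r).$$

**Heterogeneous data.** Now each $z$ identifies a worker $k(z)$. Let $F(x;z)$ be the norm of $x$ restricted to the coordinates $(t,(z',\Omega))$ satisfying

$$t>t_1,\qquad k(z')\in B_{k(z)}(u_t),\qquad z\notin\Sigma(\Omega).$$

On $\mathcal E$, fact (a) shows that for a training sample $z$, none of these coordinates is ever written. The realization is quiet, and $F(\bar x;z)=0$ on the training set.

A test sample from $\mathcal D_k$ lies outside $S$ with probability at least $1/2$, and then $F(\bar x;z)=\|\bar x|_{J_k}\|\ge Q_k$. By Lemma 2, (3) and (5),

$$\mathrm{Gen}_{\rm het}\ge\frac{\sqrt T}{18}M_1(r)-\frac{38T}N.$$

#### C.6 The third moment

Use homogeneous data and the main program. For $t>t_1$ and $a=(z,\Omega)$, let $\nu(t,a)$ be the number of coordinates of $\Omega$ in layer $(s-u_t)H$. On $\mathcal E_1$, for a label of $o$, this number equals

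$$\nu_{t,o}:=\sum_{k\in B_o(u_t)}b_k^{(s-u_t)H}\le bV_o(u_t).$$

Thus a label records an estimate of its owner's ball volume. Define

$$\Gamma^2=\sum_{t>t_1}\sum_oV_o(u_t)^3,\qquad \gamma(t,a)=\frac{(\nu(t,a)/b)^{3/2}}{\Gamma\sqrt b}.$$

Call a set $J$ of coordinates with $t>t_1$ *admissible* if $\sum_J\gamma(t,a)^2\le1$, and put

$$F(x;z)=\max_{J\text{ admissible}}\ \sum_{(t,a)\in J}\gamma(t,a)\,\mathbf 1[z\notin\Sigma(a)]\,x_{(t,a)}.$$

This function is nonnegative, convex and $1$-Lipschitz. By (a) and (b), every realization in $\mathcal E$ is quiet.

On $\mathcal E$, the coordinates written after step $t_1$ form an admissible set, because each worker owns at most $b$ labels. Since $\bar x\ge0$, this set attains the maximum at $\bar x$ for every $z$. The test value of $F(\bar x;\cdot)$ minus its training value therefore equals

$$\sum_{t>t_1,\,a}\gamma(t,a)\,\bar x_{(t,a)}\Big(\frac{|\Sigma(a)|}N-\frac{|\Sigma(a)|}{|\mathcal Z|}\Big).$$

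For a label of $o$, the bracket is at least $V_o(u_t)/(2m)$ by (a). By (4), the sum is at least

$$Q:=\frac1{2m^2\Gamma}\sum_{t>t_1}\sum_o\frac{b_o^{t_1}}b\Big(\frac{\nu_{t,o}}b\Big)^{3/2}V_o(u_t)\,\sigma_o(u_t).$$

The variable $Q$ depends only on the minibatch indices, so it is defined on every realization. Cauchy–Schwarz, $V_o\le m$ and Lemma 3 give $Q\le\sqrt T$.

The variables $b_o^{t_1}$ and $\nu_{t,o}$ come from different steps and are independent. Jensen's inequality gives $\mathbb E(\nu_{t,o}/b)^{3/2}\ge(V_o(u_t)/2)^{3/2}$. Applying Lemma 3 again,

$$\mathbb EQ\ge\frac1{12m^2\Gamma}\sum_{t>t_1}\sum_oV_o(u_t)^{5/2}\sigma_o(u_t)\ge\frac\Gamma{12m^2}\ge\frac{\sqrt{T\,M_3(r)}}{38}.$$

The last step uses $\Gamma^2\ge rH\,m^4M_3(r)$. Lemma 2 and (3) now yield

$$\mathrm{Gen}_{\rm hom}\ge\frac{\sqrt{T\,M_3(r)}}{38}-\frac{38T}N.$$

#### C.7 The moment of order one half

Use homogeneous data and a second program. For $t\le t_1$, announce samples as before, and let $\Sigma(\Omega)$ be the set of samples announced in these layers. For $t_1<t<T$, output

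$$\frac1{\sqrt{\max\{|\Sigma(\Omega)|,T\}}}\sum_{z'\in\Sigma(\Omega)}e_{(t,z')}.$$

At step $T$, output a fixed basis vector $e_*$. Put

$$X_z(x)=\frac1{\sqrt T}\sum_{t_1<t<T}x_{(t,z)},\qquad F(x;z)=\tfrac12\big(x_*-X_z(x)\big)_+ .$$

Every realization is quiet, because $x_*=0$ at all queries. Moreover $\bar x_*=1$ and $0\le X_z(\bar x)\le1$, so $F(\bar x;z)=(1-X_z(\bar x))/2$. Also $X_z(\bar x)=0$ for $z\notin S$.

On $\mathcal E$, worker $j$ sees at least $nV_j(r)$ samples in each of the $U-1\ge T/10$ middle steps. Since $y/\sqrt{\max\{y,T\}}\ge\sqrt y-\sqrt T$, the test value minus the training value is at least

$$\frac1{4N}\sum_zX_z(\bar x)\ge\frac{U-1}{4Nm\sqrt T}\sum_j\Big(\sqrt{nV_j(r)}-\sqrt T\Big)\ge\frac1{40}\sqrt{\frac TN}\,M_{1/2}(r)-\frac T{4N}.$$

By Lemma 2 and (3), the event $\mathcal E^c$ costs a further $O(T/N)$.

Combining C.5, C.6 and C.7 with C.1, and rescaling, proves Theorem 3. $\square$
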